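\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ins}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Optimal convergence orders from linear measurements for nonlinear filtering problems with correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

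\begin{document}
\maketitle

\begin{abstract}
Most numerical methods for the Duncan-Mortensen-Zakai (DMZ) equation read the observation path through finitely many linear functionals, such as increments or Fourier coefficients. With correlated noise, Milstein-type schemes also require iterated integrals, which these data do not determine. This paper finds the best order that any method can attain from $n$ linear measurements, even if they are chosen adaptively. We assume smooth coefficients of polynomial growth, Lipschitz diffusion coefficients, and one-sided Lipschitz conditions on the drift terms. The minimal root mean square error for a smooth conditional statistic at a fixed time is then either of exact order $n^{-\kappa-1/2}$ for an integer $\kappa\ge0$, or smaller than every power of $1/n$. The least value of $\kappa$ over priors, statistics and horizons is the first level at which certain commutators of the DMZ operators are not scalars. For bounded smooth coefficients, this value is positive exactly when the filter is pathwise robust in the locally Lipschitz sense. With independent unit noise, the worst-case order is $3/2$ for every non-affine sensor. For an affine sensor of full column rank it is $5/2$ or $7/2$, unless the model is a finite-dimensional Yau filter. With constant diffusion and a constant invertible correlation matrix, it is $1/2$ or $3/2$, unless the estimation algebra is finite-dimensional.
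\end{abstract}

\section{Introduction}
\label{sec:intro}
In the nonlinear filtering (NLF) problem, a hidden diffusion $x_t$ is estimated from an observed path $\{y_s:0\le s\le t\}$. The unnormalized conditional law solves the Duncan-Mortensen-Zakai (DMZ) equation \cite{BC}. Explicit solutions are rare. The Kalman--Bucy, Bene\v{s} \cite{Benes} and Yau \cite{Yau94} filters are the main examples, and they are explained by the finite dimensionality of the estimation algebra, the Lie algebra generated by the DMZ operators \cite{BrC}. Other models are treated numerically, for instance by splitting-up \cite{FL}, Wiener chaos expansions \cite{LMR}, the Yau-Yau algorithm \cite{YY}, or particle filters. These methods represent the density in very different ways. As usually implemented, however, they all see the observation through finitely many linear functionals.

For independent noise, the DMZ equation can be reduced to a partial differential equation (PDE) in which $y$ is a parameter \cite{Clark}, and sampled observations give first-order accuracy \cite{Picard}. With correlated noise, the reduction is available for scalar observations \cite{DS} and under commutativity conditions \cite{EK}. It can fail otherwise, as an example in \cite{CDFO} shows. Meng, Yau and Zhang \cite{MYZ} recently developed a tensor train (TT) method for correlated noise in medium to high dimensions. They prove temporal order one for a Milstein scheme with exact iterated integrals of $y$. Their implementation uses products of increments instead, and they point out that the order may then fall to $1/2$.

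This leaves a question that does not depend on the spatial representation. Is the loss of order a defect of the scheme, or is it forced by the data? More generally, which order can be reached for a given model? For stochastic differential equations (SDEs), order barriers are known for point samples \cite{CC,MG}, and for Gaussian functionals in the case of the second iterated integral \cite{Dickinson}. Under a commutativity condition, order $3/2$ can be attained by adding time integrals of the noise \cite{FRS}. For filters with independent noise, arbitrarily high orders are possible if the whole observation path is available \cite{CO}. We know of no earlier determination of the optimal order under general linear measurements, either for filters or for the terminal value of a general SDE.

This paper determines that order for all models satisfying Assumption \ref{ass:main}, which requires smoothness, polynomial growth and Lipschitz-type bounds. Our contributions are the following.

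\begin{itemize}
\item For every prior with finite moments, every smooth statistic $\varphi$ of polynomial growth and every horizon $T$, there is an index $\kappa\in\{0,1,\dots,\infty\}$ with the following property. The least error in $\E[\varphi(x_T)\,|\,y]$ attainable from $n$ adaptive linear measurements has exact order $n^{-\kappa-1/2}$, with superpolynomial decay if $\kappa=\infty$. Polynomial moments on a uniform grid attain this order (Theorem \ref{thm:main}).

\item Let $B_0,B_1,\dots,B_m$ be the adjoints of the operators in the Stratonovich form of the DMZ equation. The least value of $\kappa$ over priors, statistics and horizons is
\[
\kappa_*=\min\big\{i\ge0:\ [B_j,\operatorname{ad}_{B_0}^{\,i}B_k]\text{ is not a scalar for some }1\le j,k\le m\big\}
\]
(Theorem \ref{thm:index}). Thus the estimation algebra fixes the optimal order even when it is infinite-dimensional.

\item For bounded smooth coefficients, the filter has a version that is locally Lipschitz in the uniform norm, for all priors, horizons and bounded smooth statistics, if and only if $\kappa_*\ge1$ (Theorem \ref{thm:robust}).

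\item We compute the order for several classes of models (Table \ref{tab:orders}). For the cubic sensor problem of \cite{MYZ}, the optimal order for the conditional mean is exactly $3/2$ in every dimension. An arbitrarily weak crosstalk between two sensors lowers the worst-case order to $1/2$.
\end{itemize}

In particular, when $\kappa=0$, no substitute for the iterated integrals that uses a bounded number of linear measurements per step can restore first order. When $\kappa\ge1$, the increments alone suffice for first order. Our results count measurements and not arithmetic operations. The constants may depend on the dimension and on $T$.

The proof studies the derivative of the filter with respect to the observation noise at time $t$. Normalization removes the contribution of scalar commutators, and the derivative has smoothness $\kappa+1/2$ in $t$. The upper bound then follows from a weighted form of the Gaussian rotation argument of Maurey and Pisier \cite{Pisier}. The first commutator that survives produces a singularity of the second derivative on the diagonal. This singularity is spread over more directions than $n$ measurements can remove, and a second-order inequality of Bayesian Cram\'er--Rao type \cite{VT} turns it into a lower bound. The same brackets appear in the Goh and generalized Legendre conditions of optimal control \cite{AS}.

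Section \ref{sec:prelim} introduces the model and the index. Section \ref{sec:reg} establishes the regularity of the filter in the observation path, and Section \ref{sec:error} proves the matching error bounds. Section \ref{sec:index} identifies the index and treats robustness. Examples are given in Section \ref{sec:examples}.

\section{Preliminaries}
\label{sec:prelim}
\subsection{DMZ equation}
We consider the model
\begin{align}\label{eq:model}
\begin{cases}
dx_t=f(x_t)dt+G(x_t)dv_t+\rho(x_t)dw_t,\\
dy_t=h(x_t)dt+dw_t,\qquad y_0=0,
\end{cases}
\end{align}
with $x_t\in\R^d$ and $y_t\in\R^m$. Under the original measure $\PP$, the Brownian motions $v,w$ and the initial state $x_0\sim\mu$ are independent. We write $G_l$ and $\rho_k$ for the columns of $G$ and $\rho$, and $\nabla f$ for the Jacobian matrix of $f$.

Let $\cP$ be the space of smooth functions that have polynomial growth, together with each of their derivatives. Let $\cD$ be the algebra of differential operators with coefficients in $\cP$. A \emph{scalar} is a constant multiple of the identity. The following assumption is in force throughout.

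\begin{assumption}\label{ass:main}
The entries of $f,G,\rho,h$ belong to $\cP$, the first derivatives of $G$ and $\rho$ are bounded, and $\mu$ has moments of all orders. The matrix fields
\[
\nabla f,\qquad \nabla f-\rho\nabla h,\qquad \nabla(f-\rho h)
\]
are bounded above as quadratic forms.
\end{assumption}

No ellipticity is required. The last two bounds follow from the first if $\rho=0$, if $\rho$ is constant and $h$ is Lipschitz, or if $\rho$ and $h$ are bounded and Lipschitz. They also hold for both test problems of \cite{MYZ}, whose sensors are unbounded.

The DMZ equation, understood in weak form, is $du=\cL_0u\,dt+\sum_k\cL_ku\,dy^k_t$. Here $\cL_0^*$ is the generator of the signal and $\cL_k^*=h_k+\rho_k\cdot\nabla$. Set
\[
B_k=\cL_k^*\quad(1\le k\le m),\qquad B_0=\cL_0^*-\frac12\sum_{k=1}^mB_k^2 .
\]
For $1\le j,k\le m$ and $i\ge0$, define
\begin{equation}\label{eq:brackets}
B_k^{(0)}=B_k,\qquad B_k^{(i+1)}=[B_0,B_k^{(i)}],\qquad K^{(i)}_{jk}=[B_j,B_k^{(i)}].
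\end{equation}
The \emph{algebraic index} $\kappa_*$ is the least $i$ for which some $K^{(i)}_{jk}$ is not a scalar, with $\min\emptyset=\infty$.

\subsection{Linear measurements}
Fix $T>0$ and $\varphi\in\cP$, and write $y$ for the path on $[0,T]$. The quantity to be computed is
\[
F=\pi_T(\varphi)=\E[\varphi(x_T)\,|\,y].
\]
Unless indicated otherwise, $\E$ and $\|\cdot\|_p$ refer to $\PP$.

A \emph{linear measurement} is a continuous linear functional of $y$. It can be written as $y(e)=\int_0^Te\cdot dy$, where $e\in H:=L^2([0,T];\R^m)$ has bounded variation. A \emph{method with $n$ measurements} chooses $e_1,\dots,e_n$ in turn, each as a Borel function of the earlier results. It returns an arbitrary Borel function $\hat F$ of all the results. Independent randomization is allowed. The minimal error is
\[
\varepsilon_n=\inf\|F-\hat F\|_2,
\]
where the infimum runs over all such methods. By orthogonality, $\varepsilon_n^2$ is also the least excess mean square error in estimating $\varphi(x_T)$, relative to the exact filter.

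We use one standard fact about adaptivity \cite[Chapter 6]{TWW}, which follows by induction on $n$. Under Wiener measure, the conditional law of $y$ given the results is the Gaussian law that would be obtained if the realized $e_1,\dots,e_n$ had been fixed in advance.

\subsection{Stochastic flow and notation}
\noindent\textbf{Reference measure.} Under $\QQ$, let $x_0$, $v$ and $y$ be independent, with $y$ a Brownian motion. Let $X_{s,t}(x)$ be the flow of
\[
dX=(f-\rho h)(X)dt+G(X)dv+\rho(X)dy .
\]
By Assumption \ref{ass:main}, it is globally defined and smooth in $x$ \cite{Kunita,Li}. Put
\[
\Lambda_{s,t}(x)=\int_s^th(X_{s,r}(x))\cdot dy_r-\frac12\int_s^t|h(X_{s,r}(x))|^2dr,\qquad
S_{s,t}\psi=e^{\Lambda_{s,t}}\,\psi\circ X_{s,t}.
\]
Then $S_{r,t}=S_{r,s}S_{s,t}$. With the first-order operators $V_l=G_l\cdot\nabla$ and $V_0=B_0-\frac12\sum_{l\ge1}V_l^2$, It\^o's formula gives
\begin{equation}\label{eq:S}
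d_tS_{s,t}=S_{s,t}\Big(V_0\,dt+\sum_{l\ge1}V_l\circ dv^l_t+\sum_{k\ge1}B_k\circ dy^k_t\Big).
\end{equation}
Since \eqref{eq:model} does not explode either, $d\PP=e^{\Lambda_{0,T}(x_0)}d\QQ$. The law of $y$ therefore has the almost surely positive density $Z=\E_\QQ[e^{\Lambda_{0,T}(x_0)}|\,y]$ with respect to Wiener measure.

\medskip
\noindent\textbf{Operator insertions.} For $M,M'\in\cD$, $\psi\in\cP$ and $s\le t$, define
\begin{align*}
\ins{M}^\psi_t&=Z^{-1}\,\E_\QQ\big[(S_{0,t}MS_{t,T}\psi)(x_0)\,\big|\,y\big],\\
\ins{M',M}^\psi_{s,t}&=Z^{-1}\,\E_\QQ\big[(S_{0,s}M'S_{s,t}MS_{t,T}\psi)(x_0)\,\big|\,y\big].
\end{align*}
Thus $F=\ins{I}_t^\varphi$ and $\ins{M',M}_{t,t}^\psi=\ins{M'M}_t^\psi$. Set
\[
\ell_t[M]=\ins{M}^\varphi_t-F\,\ins{M}^1_t .
\]
This is the first-order change of $F$ when $u_t$ is perturbed in the direction $M^*u_t$. At the terminal time,
\begin{equation}\label{eq:terminal}
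\ell_T[M]=\pi_T(M\varphi)-\pi_T(\varphi)\pi_T(M1).
\end{equation}

\medskip
\noindent\textbf{The index.} The linear space
\[
\cN=\{M\in\cD:\ \ell_t[M]=0\text{ a.s. for every }t\in[0,T]\}
\]
contains the scalars. The \emph{index} of the problem is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\mu,\varphi,T)=\min\{i\ge0:\ K^{(i)}_{jk}\notin\cN\text{ for some }j,k\}\ \ge\ \kappa_* .
\end{equation}

We write $D^k_t$ for the Malliavin derivative with respect to $y^k$, $D_e$ for the derivative in the direction $e\in H$, and $\mathbb D^{r,p}$ for the Sobolev spaces over Wiener measure \cite{Bogachev}. The inner product of $H$ is $(\cdot,\cdot)_H$. Constants $c,C>0$ may depend on the model and on $\mu,\varphi,T$, but not on the step size, on $n$, or on the method.

\section{Regularity of the filter in the observation path}
\label{sec:reg}
We begin with two estimates for operator insertions. Their proofs are in Appendices \ref{app:A} and \ref{app:B}.

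\begin{lemma}\label{lem:moments}
Let $M,M'\in\cD$, $\psi\in\cP$ and $p<\infty$.
\begin{enumerate}[(i)]
\item The maps $t\mapsto\ins{M}_t^\psi$ and $(s,t)\mapsto\ins{M',M}^\psi_{s,t}$ are bounded and $\frac12$-H\"older with values in $L^p(\PP)$, on $[0,T]$ and on $\{0\le s\le t\le T\}$ respectively.
\item We have $Z\ins{M}^\psi_t\in\mathbb D^{1,1}$, and
\[
D_s^j\big(Z\ins{M}^\psi_t\big)=
\begin{cases}
Z\ins{B_j,M}^\psi_{s,t},& s<t,\\
Z\ins{M,B_j}^\psi_{t,s},& s>t.
\end{cases}
\]
\end{enumerate}
\end{lemma}

We use continuous versions of the processes $\ell_t[M]$, and differentiate normalized quantities by the quotient rule. Taking $M=I$ gives
\begin{equation}\label{eq:DF}
D^k_tZ=Z\ins{B_k}^1_t,\qquad D^k_tF=\ell_t[B_k].
\end{equation}
For any $M$, the kernel $D_s^j\ell_t[M]$ extends from each of the regions $s<t$ and $s>t$ to a $\frac12$-H\"older $L^p(\PP)$-valued map on the closure. Only the double insertions differ between the two regions. Hence the jump on the diagonal is
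\begin{equation}\label{eq:jump}
D^j_{t-}\ell_t[M]-D^j_{t+}\ell_t[M]=\ell_t\big[[B_j,M]\big].
\end{equation}
Finally, if $g\in C_c^\infty(0,\infty)$, then $\QQ\le C\,\PP$ on $y$-measurable subsets of $\{Z\in\operatorname{supp}g\}$. Lemma \ref{lem:moments} and the chain rule therefore give
\begin{equation}\label{eq:local}
g(Z),\ g(Z)F\in\mathbb D^{2,p}\qquad\text{for all }p<\infty .
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\Delta y=y_{t+\delta}-y_t$ and $\mathbb Y^{jk}=\int_t^{t+\delta}(y_r^j-y_t^j)\circ dy_r^k$. For $M\in\cD$ and $\psi\in\cP$,
\begin{align*}
\ins{M}^\psi_{t+\delta}-\ins{M}^\psi_t
={}&\delta\,\ins{[B_0,M]}^\psi_t+\sum_{j=1}^m\Delta y^j\ins{[B_j,M]}^\psi_t\\
&+\sum_{j,k=1}^m\mathbb Y^{jk}\ins{[B_j,[B_k,M]]}^\psi_t+r^\psi_{t,\delta},
\end{align*}
where $\|r^\psi_{t,\delta}\|_1\le C\delta^{3/2}$ uniformly in $0\le t\le T-\delta$.
\end{lemma}

The next lemma converts the vanishing of commutators into smoothness in time.

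\begin{lemma}\label{lem:smooth}
If $M\in\cN$, then $[B_j,M]\in\cN$ for $1\le j\le m$. Moreover, for every integer $0\le i\le\kappa$, the path $t\mapsto D_tF$ is almost surely of class $C^i$, and
\begin{equation}\label{eq:derivs}
\partial_t^{\,i}D^k_tF=\ell_t[B_k^{(i)}].
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} If $M\in\cN$, then $D_s^j\ell_t[M]$ vanishes, and so does its jump. By \eqref{eq:jump} and continuity in $t$, we get $[B_j,M]\in\cN$.

Now let $M\in\cD$ be such that $[B_j,M]\in\cN$ for all $1\le j\le m$. By the first part, $[B_j,[B_k,M]]\in\cN$ as well. Apply Lemma \ref{lem:taylor} with $\psi=\varphi$ and $\psi=1$, and subtract $F$ times the second expansion from the first. Both stochastic terms vanish, which leaves
\[
\ell_{t+\delta}[M]-\ell_t[M]=\delta\,\ell_t\big[[B_0,M]\big]+r^\varphi_{t,\delta}-Fr^1_{t,\delta}.
\]
Sum over a uniform partition of $[s,t]$ and let $\delta\to0$. The sum of the remainders tends to zero in probability, so
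\[
\ell_t[M]-\ell_s[M]=\int_s^t\ell_r\big[[B_0,M]\big]\,dr .
\]
By \eqref{eq:kappa}, this applies to $M=B_k^{(i)}$ whenever $i<\kappa$. Induction from \eqref{eq:DF} gives \eqref{eq:derivs}. \hfill$\square$

\section{Optimal error analysis}
\label{sec:error}
We first bound the error of a fixed family of measurements, and then show that no method has a higher order. The two estimates are combined at the end of the section.

\subsection{Upper error estimate}
Divide $[0,T]$ into $N$ cells $[t_i,t_{i+1}]$ of length $\delta=T/N$. For an integer $q\ge1$, consider the $mqN$ measurements
\begin{equation}\label{eq:moments}
\int_{t_i}^{t_{i+1}}(t-t_i)^a\,dy^k_t,\qquad 0\le a<q,\quad 1\le k\le m,\quad 0\le i<N .
\end{equation}
For $q=1$ these are the increments. Let $\Pi$ be the orthogonal projection of $H$ onto the piecewise polynomials of degree less than $q$. Let $F_{N,q}$ be the conditional expectation of $F$, under $\PP$, given \eqref{eq:moments}.

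The density $Z$ need not lie in any $L^p(\QQ)$ with $p>1$. We therefore prove a Poincar\'e inequality directly under the original measure.

\begin{lemma}\label{lem:poincare}
For every $\beta>0$,
\[
\|F-F_{N,q}\|_2^2\le C\,\E\|(I-\Pi)DF\|_H^2+C_\beta N^{-\beta}.
\]
\end{lemma}

\noindent\textbf{Proof.} Under Wiener measure, write $y=y^\parallel+y^\perp$, where $y^\parallel$ is the conditional mean given \eqref{eq:moments}. Let $\tilde y$ be an independent copy of $y^\perp$, and let $\bar\E$ denote expectation on the product space. For $0\le\theta\le\pi/2$, put
\[
y^\theta=y^\parallel+\cos\theta\;y^\perp+\sin\theta\;\tilde y .
\]
Each $y^\theta$ is a Brownian motion. Its derivative $\partial_\theta y^\theta$ is independent of $y^\theta$ and has the law of $y^\perp$.

For $\xi\in\mathbb D^{1,1}$, the process $\xi(y^\theta)$ has an absolutely continuous version. Given $y^\theta$, its derivative is centered Gaussian with variance $\|(I-\Pi)D\xi(y^\theta)\|_H^2$, and the corresponding statement holds jointly for several functionals. This is immediate for smooth cylindrical functionals and follows in general by approximation. We apply it to $Z$ and $ZF$, and write $Z_\theta=Z(y^\theta)$ and $F_\theta=F(y^\theta)$.

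Let $A=\{\min_\theta Z_\theta\ge Z_0/2\}$. On $A$, the Cauchy--Schwarz inequality gives
\[
Z_0|F_0-F_{\pi/2}|^2\le\pi\int_0^{\pi/2}Z_\theta|\partial_\theta F_\theta|^2d\theta .
\]
Taking expectations,
\begin{equation}\label{eq:good}
\bar\E\big[Z_0|F_0-F_{\pi/2}|^2\mathbf 1_A\big]\le\frac{\pi^2}{2}\,\E\|(I-\Pi)DF\|_H^2 .
\end{equation}
On $A^c$, integrate $\partial_\theta Z_\theta^{1/p}$ up to the first $\theta$ with $Z_\theta=Z_0/2$. For $p\ge2$, H\"older's inequality yields
\[
Z_0\mathbf 1_{A^c}\le C_p\int_0^{\pi/2}Z_\theta\,|\partial_\theta Z_\theta/Z_\theta|^p\,d\theta .
\]
By \eqref{eq:DF} and Lemma \ref{lem:moments}, $t\mapsto D_tZ/Z$ is $\frac12$-H\"older in $L^p(\PP)$. Since the range of $\Pi$ contains the step functions,
\begin{equation}\label{eq:bad}
\bar\E[Z_0\mathbf 1_{A^c}]\le C_p\,\E\|(I-\Pi)DZ/Z\|_H^p\le C_pN^{-p/2}.
\end{equation}

Let $\hat F$ be $F_{\pi/2}$ truncated to $[-N,N]$. Then
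\[
|F_0-\hat F|\le|F_0|\mathbf 1_{\{|F_0|>N\}}+|F_0-F_{\pi/2}|\mathbf 1_A+2N\mathbf 1_{A^c}.
\]
All $\PP$-moments of $F$ are finite. By \eqref{eq:good} and \eqref{eq:bad} with $p$ large, $\bar\E[Z_0|F_0-\hat F|^2]$ satisfies the asserted bound. Under the measure with density $Z_0$, the path $y$ has its original law and $\tilde y$ is independent of it. As $\hat F$ depends only on \eqref{eq:moments} and $\tilde y$, its mean square error is at least that of $F_{N,q}$. \hfill$\square$

\begin{theorem}\label{thm:upper}
For every $q\ge1$, we have $\|F-F_{N,q}\|_2\le C_q\,\delta^{\min(q,\,\kappa+1/2)}$.
\end{theorem}

\noindent\textbf{Proof.} Compare $D_tF$ on each cell with its Taylor polynomial at $t_i$. If $q\le\kappa$, use degree $q-1$. The $q$-th derivative is bounded in $L^2(\PP)$ by \eqref{eq:derivs}, so the remainder is $O(\delta^q)$. If $q>\kappa$, use degree $\kappa$. The $\kappa$-th derivative is $\frac12$-H\"older in $L^2(\PP)$, so the remainder is $O(\delta^{\kappa+1/2})$. Lemma \ref{lem:poincare} completes the proof. \hfill$\square$

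\subsection{Lower error estimate}
The lower bound rests on the following inequality, which holds for every method.

\begin{lemma}\label{lem:CR}
Let $\chi=g(Z)\chi_0$, where $g\in C_c^\infty(0,\infty)$ and $\chi_0$ is a cylindrical functional of class $C_b^\infty$. Let $(a_i)_{i\le N}$ and $(b_i)_{i\le N}$ be two orthogonal families in $H$, with norms at most $L$. Define the random matrix ${\bf H}_{il}=D_{a_i}D_{b_l}F$. Every method with $n$ measurements satisfies
\[
C\sqrt N\,\|F-\hat F\|_2\ \ge\ \E_\QQ[\chi\operatorname{tr}{\bf H}]-\sqrt{2n}\;\E_\QQ\big[|\chi|\,\|{\bf H}\|_{\rm HS}\big],
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm and $C$ depends only on $\chi$ and $L$.
\end{lemma}

\noindent\textbf{Proof.} By conditioning on the auxiliary randomness, we may assume that the method is deterministic. We may also assume $\hat F\in L^2(\PP)$. Let $\cG$ be the $\sigma$-algebra generated by the results.

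Consider the vectors $\alpha\in\R^N$ for which both $\sum_i\alpha_ia_i$ and $\sum_i\alpha_ib_i$ are orthogonal to $e_1,\dots,e_n$. They form a $\cG$-measurable subspace of codimension at most $2n$. Let ${\bf P}$ be the orthogonal projection onto it, and $(\alpha^r)$ a measurable orthonormal basis. Put
\[
a^r=\sum_i\alpha^r_ia_i,\qquad b^r=\sum_i\alpha_i^rb_i .
\]
Under $\QQ$ and given $\cG$, the path is still standard Gaussian in the directions $a^r$ and $b^r$. Two conditional Gaussian integrations by parts give
\begin{equation}\label{eq:ibp}
\E_\QQ[\chi\operatorname{tr}({\bf HP})\,|\,\cG]=\E_\QQ[FW\,|\,\cG],\qquad \E_\QQ[W\,|\,\cG]=0,
\end{equation}
where
\[
W=\sum_r\Big\{\chi\big(y(a^r)y(b^r)-(a^r,b^r)_H\big)-y(a^r)D_{b^r}\chi-y(b^r)D_{a^r}\chi+D^2\chi(a^r,b^r)\Big\}.
\]
These identities hold for smooth cylindrical functionals and extend to $\mathbb D^{2,p}$ by density. They apply here by \eqref{eq:local}, since $F$ may be replaced by $\tilde g(Z)F$ with $\tilde g=1$ near $\operatorname{supp}g$.

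The tensor $\sum_ra^r\otimes b^r$ has Hilbert--Schmidt norm at most $L^2\sqrt N$. Hence the centered quadratic form in $W$ has conditional $L^4$ norm at most $C\sqrt N$. The last sum in $W$ is at most $C\sqrt N\|D^2\chi\|_{\rm HS}$. For the mixed terms,
\[
\Big|\sum_ry(a^r)D_{b^r}\chi\Big|\le L\,\|D\chi\|_H\Big(\sum_ry(a^r)^2\Big)^{1/2},
\]
and likewise with $a$ and $b$ exchanged. It follows that $\|W\|_{L^2(\QQ)}\le C\sqrt N$.

Moreover, $W$ vanishes outside $\{Z\in\operatorname{supp}g\}$, and $Z$ is bounded below on this set. Since $\hat F$ is $\cG$-measurable, \eqref{eq:ibp} gives
\[
\E_\QQ[\chi\operatorname{tr}({\bf HP})]=\E_\QQ[(F-\hat F)W]\le C\sqrt N\,\|F-\hat F\|_2 .
\]
Finally, $|\operatorname{tr}({\bf H}(I-{\bf P}))|\le\sqrt{2n}\,\|{\bf H}\|_{\rm HS}$. \hfill$\square$

\begin{theorem}\label{thm:lower}
If $\kappa<\infty$, then $\varepsilon_n\ge c\,n^{-\kappa-1/2}$ for all $n\ge1$.
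\end{theorem}

\noindent\textbf{Proof.} Choose $j,k$ and $t_*$ such that the process $\zeta_t=\ell_t[K_{jk}^{(\kappa)}]$ is not almost surely zero at $t_*$. For a suitable $g$, the variable $g(Z)\zeta_{t_*}$ is a nonzero element of $L^2(\QQ)$. By density of cylindrical functionals, there is a weight $\chi$ as in Lemma \ref{lem:CR} with $\E_\QQ[\chi\zeta_{t_*}]>0$. By continuity, there is an interval $J\subset[0,T]$ on which
\begin{equation}\label{eq:positive}
\E_\QQ[\chi\zeta_t]\ge c_0>0 .
\end{equation}

Divide $J$ into $N$ cells of length $\delta=|J|/N$, with left endpoints $t_i$. Fix $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$. With ${\bf e}_j,{\bf e}_k$ the coordinate vectors of $\R^m$, set
\[
a_i(t)=\delta^{-1/2}\phi'\Big(\frac{t-t_i}\delta\Big){\bf e}_j,\qquad
b_i(t)=(-1)^\kappa\delta^{-1/2}\phi^{(\kappa)}\Big(\frac{t-t_i}\delta\Big){\bf e}_k .
\]
Each family is orthogonal, with norms independent of $N$. Integrating by parts $\kappa$ times and using \eqref{eq:derivs},
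\[
D_{b_l}F=\delta^{\kappa-1/2}\int\ell_t[B_k^{(\kappa)}]\,\phi\Big(\frac{t-t_l}\delta\Big)dt .
\]
Writing $\Gamma(s,t)=D^j_s\ell_t[B_k^{(\kappa)}]$, we obtain
\[
{\bf H}_{il}=\delta^{\kappa+1}\int_0^1\!\!\int_0^1\Gamma(t_i+\delta s,\,t_l+\delta t)\,\phi'(s)\phi(t)\,ds\,dt .
\]

If $i\ne l$, the kernel in this integral is constant in $(s,t)$ up to $O(\delta^{1/2})$ in $L^2(\PP)$. The constant contributes nothing, because $\int\phi'=0$. If $i=l$, then by \eqref{eq:jump} the kernel equals a constant plus $\zeta_{t_i}\mathbf 1_{\{s<t\}}$, up to the same error. Also $\iint_{s<t}\phi'(s)\phi(t)\,ds\,dt=\int\phi^2=1$. Therefore
\[
\big\|{\bf H}_{il}-\delta^{\kappa+1}\zeta_{t_i}\mathbf 1_{\{i=l\}}\big\|_2\le C\delta^{\kappa+3/2}\qquad\text{for all }i,l .
\]
Together with \eqref{eq:positive} and $N\delta=|J|$, this gives
\begin{align*}
\E_\QQ[\chi\operatorname{tr}{\bf H}]&\ge\delta^{\kappa+1}\big(c_0N-C\sqrt N\big),\\
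\E_\QQ\big[|\chi|\,\|{\bf H}\|_{\rm HS}\big]&\le C\delta^{\kappa+1}(N+N^2\delta)^{1/2}\le C\delta^{\kappa+1}\sqrt N .
\end{align*}
Lemma \ref{lem:CR} now yields
\[
\|F-\hat F\|_2\ge c\,\delta^{\kappa+1}\big(c_0\sqrt N-C\sqrt n\big).
\]
Take $N$ to be a sufficiently large fixed multiple of $n$. The right-hand side is then at least $c\,n^{-\kappa-1/2}$. \hfill$\square$

\medskip
Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:main} holds. Let $\varphi\in\cP$ and $T>0$, and let $\kappa$ be the index \eqref{eq:kappa}. If $\kappa<\infty$, then
\[
c\,n^{-\kappa-1/2}\le\varepsilon_n\le C\,n^{-\kappa-1/2}\qquad(n\ge1),
\]
and this order is attained by the non-adaptive measurements \eqref{eq:moments} with $q=\kappa+1$. If $\kappa=\infty$, then $\varepsilon_n=O(n^{-q})$ for every $q$.
\end{theorem}

\begin{remark}
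If $\varphi$ is bounded, the lower bound also applies to the root mean square total variation error of any approximation of $\pi_T$. For a TT scheme driven by increments, it holds for every mesh and every TT-rank.
\end{remark}

\begin{remark}
If $G=0$, $h=0$ and $x_0$ is deterministic, then $y=w$ and $F=\varphi(x_T)$. Theorem \ref{thm:main} then gives the optimal strong order for the terminal value of an SDE, among all methods based on linear functionals of the driving noise.
\end{remark}

\section{Identification of the index and pathwise robustness}
\label{sec:index}
The index $\kappa$ is defined through the filter, whereas $\kappa_*$ is computed from the coefficients. We now give conditions under which they agree.

\begin{theorem}\label{thm:index}
Suppose $\kappa_*<\infty$, and let $K=K_{jk}^{(\kappa_*)}$ be non-scalar. Consider the following condition on the prior:
\begin{equation}\label{eq:prior}
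\mu(K\varphi)\ne\mu(K1)\,\mu(\varphi)\qquad\text{for some }\varphi\in C_c^\infty .
\end{equation}
\begin{enumerate}[(i)]
\item Condition \eqref{eq:prior} holds for some priors with smooth densities. Whenever it holds, $\kappa(\mu,\varphi,T)=\kappa_*$ for that $\varphi$ and all sufficiently small $T$.
\item Suppose $f,G,\rho,h\in C_b^\infty$ and $GG^\top$ is uniformly positive definite. Under \eqref{eq:prior}, for every $T>0$ there is $\varphi\in C_c^\infty$ with $\kappa(\mu,\varphi,T)=\kappa_*$.
\item Suppose $G$ and $\rho$ are constant, $GG^\top$ is positive definite, and $K$ is multiplication by a function $\varphi$. Then $\kappa(\mu,\varphi,T)=\kappa_*$ for every $\mu$ and $T$.
\end{enumerate}
In particular, $\kappa_*+\frac12$ is the worst-case optimal order over priors, statistics and horizons.
\end{theorem}

\noindent\textbf{Proof.} Since $\kappa\ge\kappa_*$, it suffices in each case to show that $K\notin\cN$.

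(i) If \eqref{eq:prior} fails for all Dirac masses, then $K$ is multiplication by $K1$. If it also fails for all two-point priors, then $K1$ is constant, a contradiction. The strict inequality survives mollification of the prior. Next, as $T\to0$, the estimates \eqref{eq:jets} below give $(S_{0,T}\psi)(x_0)\to\psi(x_0)$ in $L^1(\QQ)$ for $\psi\in\cP$. Hence $\pi_T(\psi)\to\mu(\psi)$ in probability. By \eqref{eq:terminal}, $\ell_T[K]$ has a nonzero limit.

(ii) Suppose $\ell_0[K]=0$ for every $\varphi\in C_c^\infty$, that is, $\ins{K}_0^\varphi=\pi_T(\varphi)\ins{K}^1_0$. Then
\[
\ins{K}_0^\varphi\,\pi_T(\psi)-\pi_T(\varphi)\ins{K}_0^\psi=0\qquad(\varphi,\psi\in C_c^\infty).
\]
Multiply by $Z^2$ and take the $\QQ$-expectation. Represent each product by two independent copies of $(x_0,v)$ driven by the same $y$. This gives $\nu(e^{T\mathcal A}(\varphi\otimes\psi))=0$, where
\[
\nu=K^*\mu\otimes\mu-\mu\otimes K^*\mu,\qquad
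\mathcal A=\cL_0^*\otimes I+I\otimes\cL_0^*+\sum_{k=1}^mB_k\otimes B_k .
\]
The second-order part of $\mathcal A$ at $(x,x')$ has the quadratic form
\[
\tfrac12\big(|G(x)^\top\xi|^2+|G(x')^\top\xi'|^2+|\rho(x)^\top\xi+\rho(x')^\top\xi'|^2\big).
\]
So $\mathcal A$ is uniformly elliptic with $C_b^\infty$ coefficients, and it generates an analytic semigroup on each Sobolev space $W^{s,2}(\R^{2d})$. For large $s$, $\nu$ is a continuous functional on this space, and the products $\varphi\otimes\psi$ span a dense subspace. Thus $\nu(e^{t\mathcal A}\Psi)=0$ for all $\Psi\in W^{s,2}$ and $t\ge T$. By analyticity this holds for all $t>0$, so $\nu=0$. Testing against $\varphi\otimes1$ contradicts \eqref{eq:prior}.

(iii) Under $\QQ$ and given $y$, the process $x_t-\rho y_t$ solves a non-explosive SDE with additive nondegenerate noise. The conditional law of $x_T$ therefore has full support. So does $\pi_T$, which is equivalent to it. By \eqref{eq:terminal}, $\ell_T[K]$ is the variance of the nonconstant function $\varphi$ under $\pi_T$, and is positive. \hfill$\square$

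\medskip
The first step of the hierarchy is also the boundary for pathwise robustness. Call $F$ \emph{robust} if it has a version that is locally Lipschitz in $y$ for the uniform norm.

\begin{theorem}\label{thm:robust}
If $\kappa(\mu,\varphi,T)=0$, then $F$ is not robust. If $f,G,\rho,h\in C_b^\infty$, the following are equivalent.
\begin{enumerate}[(a)]
\item All commutators $[\cL_j,\cL_k]$, $1\le j,k\le m$, are scalars; that is, $\kappa_*\ge1$.
\item $F$ is robust for all $\mu$, $T$ and $\varphi\in C_b^\infty$.
\item For all such data, the increments give $\|F-F_{N,1}\|_2=O(\delta)$.
\item For all such data, $\varepsilon_n=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Suppose $F$ is robust. Directional derivatives are limits in probability of difference quotients. Hence, almost surely,
\[
|D_eF|\le L(y)\,\sup_t\Big|\int_0^te\,ds\Big|
\]
for all $e$ in a countable dense subset of $H$, with $L(y)<\infty$. The continuous path $t\mapsto D_tF$ therefore has finite total variation $\mathcal V$. For $q=1$,
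\[
\|(I-\Pi)DF\|_H^2\le\delta\,\mathcal V\max_i\operatorname*{osc}_{[t_i,t_{i+1}]}D_tF=o(\delta)\qquad\text{a.s.}
\]
The left-hand side divided by $\delta$ is bounded in $L^2(\PP)$ by Lemma \ref{lem:moments}, so its expectation tends to zero. Lemma \ref{lem:poincare} gives $\varepsilon_n=o(n^{-1/2})$, and Theorem \ref{thm:lower} excludes $\kappa=0$. This proves the first claim and (b)$\Rightarrow$(d).

Theorem \ref{thm:upper} gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear. Theorems \ref{thm:lower} and \ref{thm:index}(i) give (d)$\Rightarrow$(a).

For (a)$\Rightarrow$(b), we adapt the classical flow transformation \cite{DS,EK}. Write $[B_j,B_k]=\gamma_{jk}$. For $a\in\R^m$, let $\Phi_a$ be the time-one flow of $\sum_ka_k\rho_k$, and define $\cT(a)=\exp(\sum_ka_kB_k)$ by
\[
\cT(a)\psi(x)=\exp\Big(\int_0^1a\cdot h(\Phi_{sa}(x))\,ds\Big)\psi(\Phi_a(x)).
\]
Since the commutators are scalars, $\partial_{a_k}\cT(a)=\cT(a)\big(B_k-\frac12\sum_ja_j\gamma_{jk}\big)$. Let $\hat S_0=I$ and
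\[
d\hat S_t=\hat S_t\,\cT(y_t)\Big(V_0\,dt+\sum_{l\ge1}V_l\circ dv^l_t\Big)\cT(y_t)^{-1}.
\]
The product rule and uniqueness in \eqref{eq:S} give
\[
S_{0,t}=\exp\Big(\frac12\sum_{j,k}\gamma_{jk}\int_0^ty^j_s\circ dy_s^k\Big)\,\hat S_t\,\cT(y_t).
\]
The exponential factor depends only on $y$ and cancels on normalization. Thus $F=\Theta^\varphi(y)/\Theta^1(y)$, where $\Theta^\psi(y)$ is the average of $(\hat S_T\cT(y_T)\psi)(x_0)$ over $x_0$ and $v$.

The operators $\cT(a)V_l\cT(a)^{-1}$ are of first order. Their coefficients are bounded with all derivatives in $(a,x)$ when $a$ is bounded. Hence $\hat S$ is the weighted flow of an It\^o equation driven by $v$ alone, in which $y_t$ is a parameter. The standard stability estimate for such equations shows that $\Theta^\psi$ is Lipschitz on bounded sets of paths. By Jensen's inequality, $\Theta^1$ is bounded below on these sets. This proves (b). \hfill$\square$

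\begin{remark}
The average of $\hat S_t$ over $v$ evolves by the operator $\cT(y_t)B_0\cT(y_t)^{-1}$, with no stochastic term. Under (a), the DMZ equation therefore reduces to a deterministic PDE despite the correlation.
\end{remark}

\section{Examples}
\label{sec:examples}
Table \ref{tab:orders} collects the results of the first two subsections.

\begin{table}[ht]
\centering
\caption{Worst-case optimal order $\kappa_*+\frac12$ for $G=I$, under Assumption \ref{ass:main}. The functions $\omega$ and $\eta$ are defined in \eqref{eq:omega}.}
\label{tab:orders}
\begin{tabular}{llc}
\toprule
Correlation & Condition & Order\\
\midrule
$\rho$ constant, invertible & skew part of $(\nabla h)\rho$ not constant & $1/2$\\
 & skew part of $(\nabla h)\rho$ constant & $3/2$ or $\infty$\\
\midrule
$\rho=0$ & $h$ not affine & $3/2$\\
 & $h$ affine of rank $d$, $\omega$ not constant & $5/2$\\
 & $h$ affine of rank $d$, $\omega$ constant, $\nabla^2\eta$ not constant & $7/2$\\
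 & $h$ affine of rank $d$, $\omega$ and $\nabla^2\eta$ constant & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Independent noise}
Let $\rho=0$ and $G=I$. As in the theory of estimation algebras \cite{Yau94}, set
\begin{equation}\label{eq:omega}
A_i=\partial_i+f_i,\qquad \omega_{ik}=[A_i,A_k]=\partial_if_k-\partial_kf_i,\qquad \eta=|f|^2+\operatorname{div}f+|h|^2 .
\end{equation}
Then $B_k=h_k$ and $B_0=\frac12\sum_iA_i^2-\frac12\eta$.

\begin{proposition}\label{prop:independent}
If $h$ is not affine, then $\kappa_*=1$. Suppose $h$ is affine and $\nabla h$ has rank $d$. Then $\kappa_*=2$ if $\omega$ is not constant, $\kappa_*=3$ if $\omega$ is constant and $\nabla^2\eta$ is not, and $\kappa_*=\infty$ otherwise.
\end{proposition}

\noindent\textbf{Proof.} We have $K^{(0)}_{jk}=0$ and $K^{(1)}_{jk}=-\nabla h_j\cdot\nabla h_k$. If $|\nabla h_k|$ is constant, the gradient curves of $h_k$ are complete lines or stationary points. Along them the Hessian satisfies $\frac{d}{ds}\nabla^2h_k=-(\nabla^2h_k)^2$. A symmetric solution defined for all real $s$ is zero, so $h_k$ is affine. This proves the first claim.

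If $h$ is affine of rank $d$, the functions $h_k$ span the coordinates modulo constants. We may therefore start the recursion \eqref{eq:brackets} from $x_1,\dots,x_d$. Then
\[
B_k^{(1)}=A_k,\qquad B_k^{(2)}=\sum_i\omega_{ik}A_i+\frac12\sum_i\partial_i\omega_{ik}+\frac12\partial_k\eta,\qquad K_{jk}^{(2)}=-\omega_{jk}.
\]
If $\omega$ is constant, one more commutator gives
\[
K^{(3)}_{jk}=-(\omega^2)_{jk}-\frac12\partial_j\partial_k\eta .
\]
If $\nabla^2\eta$ is also constant, $\operatorname{span}\{1,x_i,A_i\}$ is invariant under $\operatorname{ad}_{B_0}$. All commutators within this space are scalars, so $\kappa_*=\infty$. \hfill$\square$

\medskip
In each finite case, Theorem \ref{thm:index}(iii) applies. The last case is the finite-dimensional Yau filter, which includes the Kalman--Bucy and Bene\v{s} filters. Hence, for affine sensors of rank $d$, if an order above $7/2$ is attainable for all statistics at a single prior and horizon, then the filter is finite-dimensional.

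\subsection{Constant correlation}
\begin{proposition}\label{prop:correlated}
Let $m=d$, let $G$ be constant, and let $\rho$ be constant and invertible. Then $\kappa_*=0$ if and only if the skew part of $(\nabla h)\rho$ is not constant. Otherwise, either $\kappa_*=1$, or $\kappa_*=\infty$ and the estimation algebra has dimension at most $2d+2$.
\end{proposition}

\noindent\textbf{Proof.} In the coordinates $z=\rho^{-1}x$, we have $B_k=\partial_k+h_k$ and $[B_j,B_k]=\partial_jh_k-\partial_kh_j$. This proves the first claim. Suppose these commutators are constants $\gamma_{jk}$. Substituting $\partial_k=B_k-h_k$, write
\begin{equation}\label{eq:normal}
B_0=\sum_{i,l}q_{il}B_iB_l+\sum_ia_iB_i+b,
\end{equation}
with constants $q_{il}$ and functions $a_i,b$. Modulo scalars,
\[
-K^{(1)}_{jk}=\sum_i(\partial_j\partial_ka_i)B_i+\sum_i(\gamma_{ji}\partial_ka_i+\gamma_{ki}\partial_ja_i)+\partial_j\partial_kb .
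\]
If $\kappa_*\ge2$, each $a_i$ is affine, and then $b$ has degree at most two. In that case $\operatorname{span}\{1,z_i,B_i\}$ is invariant under $\operatorname{ad}_{B_0}$ and has scalar commutators. Both conclusions follow. \hfill$\square$

\medskip
For example, take $d=1$, $f(x)=x-x^3$, $h(x)=x$ and $G=1$. The worst-case order is $7/2$ when $\rho=0$, and $3/2$ for every constant $\rho\ne0$.

\subsection{Cubic sensor example}
The first test problem of \cite{MYZ} has
\[
f_k=-0.8x_k-0.1x_{k-1}+\sin(1.5x_k),\qquad h_k=x_k^3,\qquad G=\tfrac1{\sqrt5}I,\qquad \rho=rI,\quad r=\tfrac{\sqrt2}5 .
\]
Here subscripts denote coordinates, and the term $x_{k-1}$ is absent for $k=1$. Assumption \ref{ass:main} holds because $\nabla f$ is bounded and $\rho\nabla h\ge0$.

\begin{proposition}\label{prop:cubic}
For every dimension, horizon and prior with finite moments, each coordinate of the conditional mean has $\kappa=1$. Its optimal order is therefore exactly $3/2$.
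\end{proposition}

\noindent\textbf{Proof.} The operators $B_i=r\partial_i+x_i^3$ commute, so $\kappa\ge1$. Take $\varphi=x_k$ and $\sigma^2=\frac15+r^2$. The representation \eqref{eq:normal} holds with
\[
a_i=\frac{f_i}r-\frac{\sigma^2}{r^2}x_i^3,\qquad
b=\sum_i\Big(\frac{\sigma^2}{2r^2}(x_i^6-3rx_i^2)-\frac{f_ix_i^3}{r}\Big).
\]
The derivation $\mathfrak d=r^{-1}\operatorname{ad}_{B_k}$ annihilates $B_1,\dots,B_d$ and acts on functions as $\partial_k$. The operator $(\mathfrak d^2+\frac94)^4$ removes the terms containing $\sin(1.5x_k)$. The operator $\mathfrak d^5$ removes all other terms except $x_k^6$. Consequently,
\[
\mathfrak d^5\big(\mathfrak d^2+\tfrac94\big)^4B_0=c\,x_k,\qquad c>0 .
\]
If $K^{(1)}_{kk}=-r^2\mathfrak d^2B_0$ belonged to $\cN$, Lemma \ref{lem:smooth} would give $x_k\in\cN$. But $\ell_T[x_k]$ is the conditional variance of $x_k$. This is positive, because $\pi_T$ has full support, as shown in the proof of Theorem \ref{thm:index}(iii). \hfill$\square$

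\medskip
For this problem, the increments determine the conditional mean to order one. One more time integral per sensor and step raises the order to $3/2$, and no choice of linear measurements does better.

Now let $d\ge2$ and replace $h_1$ by $x_1^3+\epsilon\sin x_2$, with $\epsilon\ne0$. Assumption \ref{ass:main} still holds, and $[B_1,B_2]=-r\epsilon\cos x_2$. By Theorems \ref{thm:index}(iii) and \ref{thm:robust}, the conditional expectation of $\cos x_2$ has optimal order $1/2$ and is not robust, for every prior and horizon.

\section{Conclusions}
\label{sec:conclusions}
Under Assumption \ref{ass:main}, we have determined the optimal order at which a smooth conditional statistic can be recovered from linear measurements of the observation path. The order is a half-integer or infinite, adaptivity does not improve it, and its worst case is given by commutators of the DMZ operators. For bounded smooth coefficients, the first level of these commutators decides pathwise robustness. For the models of Section \ref{sec:examples}, the later levels lead to the conditions for finite-dimensional filters.

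We have not determined the leading constant or its dependence on the dimension and the horizon. It also remains open whether a TT scheme can attain the order $\kappa_*+\frac12$ with a bounded number of tensor operations per time step.

\appendix
\section{Proof of Lemma \ref{lem:moments}}
\label{app:A}
Fix $r$, and let $J_{s,t}(x)$ be the list of all $x$-derivatives of $(X_{s,t},\Lambda_{s,t})$ of orders $1$ to $r$. Each derivative $Y$ of $X_{s,t}$ solves
\[
dY=\nabla(f-\rho h)Y\,dt+\sum_l\nabla G_l\,Y\,dv^l+\sum_k\nabla\rho_k\,Y\,dy^k+\text{forcing terms}.
\]
The forcing terms are polynomials in lower-order derivatives, with coefficients in $\cP$ evaluated at $X_{s,t}$. The derivatives of $\Lambda_{s,t}$ are time integrals and stochastic integrals of polynomials of the same kind in the derivatives of $X_{s,t}$.

Substituting $dy=h\,dt+dw$ changes the drift matrix to $\nabla f-\rho\nabla h$ and preserves the form of the forcing. Both drift matrices are bounded above. Apply It\^o's formula to $|X|^p$ and $|Y|^p$, and use Gr\"onwall's inequality and induction on the order. This bounds all moments polynomially in $x$. The Burkholder--Davis--Gundy inequality then gives
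\begin{equation}\label{eq:jets}
\|X_{s,t}(x)-x\|_{L^p}+\|\Lambda_{s,t}(x)\|_{L^p}+\|J_{s,t}(x)-J_{s,s}(x)\|_{L^p}\le C(1+|x|)^{p'}(t-s)^{1/2},
\end{equation}
for some $p'=p'(p,r)$. This holds both under $\QQ$ and under $e^{\Lambda_{s,T}(x)}\QQ$. The Malliavin derivatives of these variables solve equations of the same form, so the variables are Malliavin smooth under $\QQ$.

(i) By the chain rule,
\[
(S_{0,s}M'S_{s,t}MS_{t,T}\psi)(x_0)=e^{\Lambda_{0,T}(x_0)}\,\Xi_{s,t}.
\]
Here $\Xi_{s,t}$ is a fixed polynomial in $J_{s,t}(x_s)$ and $J_{t,T}(x_t)$. Its coefficients are smooth functions of $(x_s,x_t,x_T)$ with polynomially bounded derivatives. Bayes' formula gives $\ins{M',M}^\psi_{s,t}=\E[\Xi_{s,t}|\,y]$. Boundedness in $L^p(\PP)$ follows from \eqref{eq:jets} and the Markov property.

For $t<t'$, express both $\Xi_{s,t}$ and $\Xi_{s,t'}$ through $J_{s,t}(x_s)$, $J_{t,t'}(x_t)$ and $J_{t',T}(x_{t'})$. The two expressions coincide when $x_{t'}=x_t$ and $J_{t,t'}=J_{t,t}$. By \eqref{eq:jets} and H\"older's inequality, their difference is $O((t'-t)^{1/2})$ in $L^p(\PP)$. The same argument applies to a change of $s$. Single insertions are the case $M'=I$.

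(ii) For $a<s<b$, the variation formula for SDEs gives
\[
D_s^jX_{a,b}=(\nabla X_{s,b}\,\rho_j)\circ X_{a,s},\qquad
D_s^j\Lambda_{a,b}=(h_j+\rho_j\cdot\nabla\Lambda_{s,b})\circ X_{a,s}.
\]
Equivalently, $D^j_sS_{a,b}=S_{a,s}B_jS_{s,b}$. This identity may be differentiated in $x$. Hence applying $D_s^j$ to $(S_{0,t}MS_{t,T}\psi)(x_0)$ inserts $B_j$ at time $s$.

Both this variable and the $H$-norm of its derivative are $e^{\Lambda_{0,T}(x_0)}$ times a $\PP$-integrable variable, by the proof of (i). They are therefore $\QQ$-integrable. Truncating the exponential shows that the variable belongs to $\mathbb D^{1,1}$. Averaging over $x_0$ and $v$ commutes with $D$, which proves (ii). \hfill$\square$

\section{Proof of Lemma \ref{lem:taylor}}
\label{app:B}
Write $|\psi|_{r,p}=\max_{|\alpha|\le r}\sup_x|\partial^\alpha\psi(x)|/(1+|x|)^p$. By \eqref{eq:jets}, $\E_\QQ|\partial^\alpha S_{t,T}\psi(x)|$ grows at most polynomially in $x$. Apply Sobolev's inequality on unit cubes and sum over the cubes. For each $r$ and $M\in\cD$, this gives a $p$ with
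\begin{equation}\label{eq:seminorm}
\sup_t\E_\QQ|MS_{t,T}\psi|_{r,p}<\infty .
\end{equation}

Let $z=(y,v)$, and let $(U_\alpha)$ list the operators $B_k$ and $V_l$, $k,l\ge1$. Denote by $\Delta z^\alpha$ and $\mathbb Z^{\alpha\beta}$ the increments and the Stratonovich double integrals on $[t,t+\delta]$. Iterating \eqref{eq:S} produces the truncated expansion
\[
\widetilde R=I+\delta V_0+\sum_\alpha\Delta z^\alpha U_\alpha+\sum_{\alpha,\beta}\mathbb Z^{\alpha\beta}U_\alpha U_\beta .
\]
We claim that for $M'\in\cD$, with $r$ depending only on the order of $M'$,
\begin{equation}\label{eq:remainder}
\E_\QQ\Big[(1+|\Delta y|+|\mathbb Y|)\,\big|M'(S_{t,t+\delta}-\widetilde R)\psi(x)\big|\Big]\le C\delta^{3/2}(1+|x|)^{p'}|\psi|_{r,p}.
\end{equation}

To prove this, replace $e^\Lambda$ in $S_{t,t+\delta}$ by $1+\Lambda+\Lambda^2/2$. The result is a smooth function of polynomial growth of the diffusion $(X,\Lambda)$. Its stochastic Taylor expansion \cite{KP} through order $\delta$ equals $\widetilde R\psi$, since these terms involve at most two derivatives in $\Lambda$ at $\Lambda=0$. The remainder is a sum of iterated It\^o integrals, which may be differentiated in $x$. By \eqref{eq:jets}, it is $O(\delta^{3/2})$ in $L^2(\QQ)$, with the stated dependence on $x$ and $\psi$.

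It remains to bound the error of the replacement and its $x$-derivatives. Each resulting term is at most $1+e^\Lambda$ times a polynomially bounded expression that contains three factors among $\Lambda$ and its derivatives. Applying \eqref{eq:jets} under both measures gives $O(\delta^{3/2})$ again. This proves \eqref{eq:remainder}.

Under $\QQ$, the operators $S_{0,t}$, $S_{t,t+\delta}$ and $S_{t+\delta,T}$ are independent. Combine \eqref{eq:seminorm} and \eqref{eq:remainder} with
\[
\E_\QQ\big[e^{\Lambda_{0,t}(x_0)}(1+|x_t|)^{p'}\big]=\E(1+|x_t|)^{p'}\le C .
\]
After multiplying the asserted expansion by $Z$, we may thus replace $S_{t,t+\delta}$ by $\widetilde R$ in every term, at a cost $O(\delta^{3/2})$ in $L^1(\QQ)$. Averaging over the increments of $v$ on $[t,t+\delta]$ then turns $\widetilde R$ into
\[
R=I+\delta B_0+\sum_j\Delta y^jB_j+\sum_{j,k}\mathbb Y^{jk}B_jB_k .
\]
Finally, use $\mathbb Y^{jk}+\mathbb Y^{kj}=\Delta y^j\Delta y^k$ and
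\[
[B_jB_k,M]=[B_j,[B_k,M]]+[B_k,M]B_j+[B_j,M]B_k .
\]
They give
\[
RM-MR=\Big(\delta[B_0,M]+\sum_j\Delta y^j[B_j,M]+\sum_{j,k}\mathbb Y^{jk}[B_j,[B_k,M]]\Big)R+R' .
\]
Here $R'$ is a finite sum of operators in $\cD$ with random coefficients of size $O(\delta^{3/2})$ in $L^1(\QQ)$. These coefficients are independent of $S_{0,t}$ and $S_{t+\delta,T}$, so $R'$ contributes $O(\delta^{3/2})$ as well. We conclude that $\|r^\psi_{t,\delta}\|_1=\E_\QQ|Zr^\psi_{t,\delta}|\le C\delta^{3/2}$. \hfill$\square$

\end{document}
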